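\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}

\begin{document}
\title[Decentralized gradient descent with randomly placed costs]
{On the stepsize range of decentralized gradient descent with randomly placed nonconvex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Decentralized gradient descent can blow up when the local costs are $L$-smooth but nonconvex, even though their average is $\mu$-strongly convex. Choi and Kim proved that this does not happen if the stepsize is at most of order $\mu/L^2$ times the spectral gap of the network. We ask whether the gap is still needed when the $m$ costs on $\R^d$ are assigned to the agents by a random permutation $\sigma$:
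$$
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_{\sigma(i)}(x_i(t)).
$$
It is not. On every large connected network whose weights are bounded below, the iterates are bounded with high probability for stepsizes of order $\mu^3/(L^4N^2)$, where $N=d+\log m$ for general costs and $N=\log(md)$ for quadratic costs. On large rings both ranges are sharp in $\mu$, $L$, $m$ and $d$ simultaneously. On vertex-transitive networks, the Laplacian eigenvalue whose index is of order $m\mu^2/(L^2N)$ takes the place of the gap. We also prove convergence estimates for diminishing stepsizes in the enlarged range.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
In distributed optimization, $m$ agents who communicate only with their neighbors cooperate to solve
\begin{equation}\label{prob}
\min_{x\in\R^d}~f(x):=\frac1m\sum_{j=1}^m f_j(x),
\end{equation}
where each agent knows one of the local costs. If agent $i$ holds $f_{\sigma(i)}$, the decentralized gradient descent (DGD) of Nedi\'c and Ozdaglar \cite{NO} reads
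\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_{\sigma(i)}(x_i(t)).
\end{equation}
Here $W=\{w_{ij}\}$ is a mixing matrix with spectral gap $1-\beta$, and $\alpha(t)>0$ is the stepsize. We call the permutation $\sigma$ the \emph{placement}.

For convex $L$-smooth local costs, Yuan-Ling-Yin \cite{YLY} showed that stepsizes of order $1/L$ are admissible however small the gap is. Choi-Kim \cite{CK} dropped the convexity of the local costs and assumed only that $f$ is $\mu$-strongly convex. They proved uniform boundedness, and the rate $O(t^{-p})$ for $\alpha(t)=a/(t+w)^p$, when $\alpha(0)$ is at most of order $\mu(1-\beta)/L^2$. With two agents, one holding a convex parabola and the other a concave one, they showed that this range is almost sharp. Choi \cite{C} later proved boundedness whenever the penalized objective associated with \eqref{dgd} is strongly convex, a condition to be checked instance by instance.

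On a ring, the range of \cite{CK} shrinks like $m^{-2}$. This cannot be avoided if all the concave agents sit side by side. The problem \eqref{prob}, however, does not depend on who sits where, and with two agents there is essentially only one placement. This suggests the following question: \emph{for arbitrary costs as in \cite{CK}, what is the stepsize range for a typical placement?}

In this work, we show that $1/(1-\beta)$ may be replaced by a quantity that averages over many eigenvalues of $I-W$ (Theorem \ref{thm-bound}), and we construct divergent examples on all large vertex-transitive networks (Theorem \ref{thm-sharp}). On large rings the two results match, and the critical stepsize is of order
$$
\frac{\mu^3}{L^4(d+\log m)^2}\quad\text{for smooth costs},\qquad
\frac{\mu^3}{L^4\log^2(md)}\quad\text{for quadratic costs}.
$$
So the size of the network almost disappears from the range. The dimension, which plays no role in \cite{CK}, enters in its place, and quadratic costs are far from the worst case. Table \ref{tab} compares the ranges.

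\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
& Local costs & Placement & Stepsize range on a ring\\ \hline
\cite{YLY} & convex, smooth & any & $1/L$\\ \hline
\cite{CK} & nonconvex, smooth & any & $\mu/(L^2m^2)$\\ \hline
This work & nonconvex, smooth & random & $\mu^3/(L^4(d+\log m)^2)$\\ \hline
This work & nonconvex, quadratic & random & $\mu^3/(L^4\log^2(md))$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Stepsize ranges for bounded iterates on a large ring, up to absolute constants, when the total cost is $\mu$-strongly convex.}\label{tab}
\end{table}

It is known in other settings that the spectral gap is pessimistic. Neglia-Xu-Towsley-Calbi \cite{NXTC} and Richards-Rebeschini \cite{RR} exploit randomly distributed data for convex problems. Vogels-Hendrikx-Jaggi \cite{VHJ} obtain gap-free rates for convex local costs, and Takezawa-Koloskova-Stich \cite{TKS} bring the whole spectrum into the analysis of decentralized stochastic gradient descent. Dandi-Koloskova-Jaggi-Stich \cite{DKJS} study how the arrangement of the data affects the error, and Versini-Mangold-Dieuleveut \cite{VMD} expand the bias for strongly convex local costs. To our knowledge, the effect of the placement on the instability found in \cite{CK} has not been studied.

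For quadratic costs with $d=1$ on a lattice, \eqref{dgd} is governed by a random Schr\"odinger operator. In that setting it is classical that the lowest eigenvalue comes from rare regions of logarithmic volume (Lifshitz's argument, see \cite{Sz}). Our divergent examples combine this mechanism with exponentially many separated directions, a device used by Feldman \cite{F} in learning theory. For general costs there is no linear operator to analyze. We instead write the nonlinear term as a Lipschitz function of a bilinear expression, and compare it with a Gaussian bilinear form in the spirit of the vector contraction inequality \cite{Ma}. That form is estimated through the diagonal of a resolvent, as in sampling bounds for sums of rank-one matrices \cite{Ru}.

Section \ref{sec2} contains the assumptions and the main results. In Section \ref{sec3} we estimate a single step of the algorithm. Section \ref{sec4} treats uniform boundedness and the sharpness of the range, and Section \ref{sec5} treats convergence. Two probabilistic lemmas are proved in Appendix \ref{app}.

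We write $|\cdot|$ for the Euclidean norm on $\R^d$ and $s_+=\max\{s,0\}$. For $\bz\in\R^{m\times d}$ with rows $z_i$, we set $\|\bz\|^2=\sum_i|z_i|^2$, and likewise for vectors in $\R^m$. For a matrix acting as an operator, $\|\cdot\|$ is the spectral norm.

\section{Preliminaries and Main Results}\label{sec2}
The following assumptions are in force throughout, with $m\ge2$.
\begin{ass}\label{a1}
Each gradient $\nabla f_j$ is $L$-Lipschitz on $\R^d$.
\end{ass}
\begin{ass}\label{a2}
The total cost $f$ is $\mu$-strongly convex. We set $\kappa=L/\mu\ge1$.
\end{ass}
\begin{ass}\label{a3}
The matrix $W$ is symmetric and doubly stochastic, $w_{ii}\ge1/2$ for all $i$, and the graph formed by the pairs with $w_{ij}>0$ is connected.
\end{ass}
\begin{ass}\label{a4}
The placement $\sigma$ is a uniformly random permutation of $\{1,\dots,m\}$. It is drawn once and does not change with $t$.
\end{ass}
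The costs themselves are deterministic and arbitrary. The condition $w_{ii}\ge1/2$ can be arranged by passing to $(I+W)/2$.

Let $\Delta=I-W$ have eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{m-1}\le1$ and orthonormal eigenvectors $v_0,\dots,v_{m-1}$, so that $\lambda_1=1-\beta$. For $\ep>0$ we put
$$
Q(\bz)=\langle\bz,\Delta\bz\rangle=\sum_{i<j}w_{ij}|z_i-z_j|^2,\qquad
\|\bz\|_\ep^2=\ep\|\bz\|^2+Q(\bz).
$$
We call $W$ \emph{transitive} if the permutations of the agents that preserve $W$ act transitively. An example is the \emph{$k$-dimensional torus}, with equal side lengths, $w_{ii}=1/2$ and weight $1/(4k)$ on each edge. The ring is the case $k=1$.

\subsection{Main result}
We treat two cases together, and define
$$
N=\begin{cases} d+\log m&\text{in the general case},\\
\log(md)&\text{in the quadratic case},\end{cases}
$$
where the quadratic case means that every $f_j$ is a polynomial of degree at most two. The network enters through
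\begin{equation}\label{T}
T(\ep)=\min_{\lambda\in\{\lambda_1,\dots,\lambda_{m-1},\infty\}}
\bigg\{\frac1{\ep+\lambda}+N\max_{i}\sum_{l:\,0<\lambda_l<\lambda}\frac{v_l(i)^2}{\ep+\lambda_l}\bigg\}.
\end{equation}
The choice $\lambda=\lambda_1$ shows that $T(\ep)\le1/(1-\beta)$. Our condition on the largest stepsize $\alpha_0>0$ is
\begin{equation}\label{cond}
m\ge C_0\kappa^2N\qquad\text{and}\qquad \alpha_0\,T(\mu\alpha_0)\le\frac{\mu}{C_0L^2},
\end{equation}
where $C_0=2^{22}$. We are concerned with orders of magnitude, and no constant has been optimized.

\begin{thm}\label{thm-bound}
Suppose that \eqref{cond} holds. Then, with probability at least $1-m^{-8}$, the sequence \eqref{dgd} is bounded for every initial state and every sequence of stepsizes in $(0,\alpha_0]$.
\end{thm}

The condition can be made explicit as follows.

\begin{cor}\label{cor-range}
Let $m\ge C_0\kappa^2N$. Then \eqref{cond} holds in each of the following cases.
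\begin{enumerate}
\item All nonzero weights are at least $\omega$, and $\displaystyle\alpha_0=\frac{\omega\mu^3}{C_0^2L^4N^2}$.
\item $W$ is transitive, and $\displaystyle\alpha_0=\frac{\mu\lambda_K}{2C_0L^2}$ with $\displaystyle K=\Big\lceil\frac{m}{2C_0\kappa^2N}\Big\rceil$.
\item $W$ is the $k$-dimensional torus, and
$$
\alpha_0=\frac{c_2\,\mu}{L^2N\log(2\kappa)}\quad(k=2),\qquad
\alpha_0=\frac{c_k\,\mu}{L^2N^{2/k}}\quad(k\ge3),
$$
where $c_k>0$ depends only on $k$.
\end{enumerate}
\end{cor}

Up to a constant, (2) is the range of \cite{CK} with $\lambda_K$ in place of $\lambda_1$. For the converse we use the quantity
$$
\Lambda(n)=\min\{Q(\phi):\phi\in\R^m,\ \|\phi\|=1,\ \phi\text{ has at most $n$ nonzero entries}\},
$$
which is a version of the spectral profile of \cite{GMT}.

\begin{thm}\label{thm-sharp}
Let $W$ be transitive, and suppose that
\begin{equation}\label{large}
\kappa\ge240,\qquad m\ge(\kappa^2N)^{10},\qquad n:=\lfloor10^{-6}\kappa^2N\rfloor\ge12 .
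\end{equation}
In both the general and the quadratic case, there are costs satisfying Assumptions \ref{a1} and \ref{a2} with the following property. With probability at least $1-e^{-\sqrt m}$, for every constant stepsize $\alpha>\Lambda(n)/\mu$ the sequence \eqref{dgd} is unbounded for some initial state. Moreover,
\begin{equation}\label{profile}
\Lambda(n)\le2\lambda_{\lceil11m/n\rceil}\log n .
\end{equation}
\end{thm}

Thus an eigenvalue with index of order $m/(\kappa^2N)$ appears in both directions. For fixed $d$ and $\kappa\ge240$, the condition \eqref{large} holds for all large $m$.

Define the \emph{critical stepsize} $\alpha_*$, in either case, as the supremum of those $\alpha_0$ with the following property: for all admissible costs, with probability at least $1/2$, the sequence \eqref{dgd} is bounded for all initial states and all constant stepsizes in $(0,\alpha_0]$.

\begin{cor}\label{cor-ring}
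Suppose that \eqref{large} holds. There are absolute constants $c,C>0$ such that, on the ring,
$$
\frac{c\,\mu^3}{L^4N^2}\le\alpha_*\le\frac{C\mu^3}{L^4N^2}.
$$
On the $k$-dimensional torus, $\alpha_*\le C\mu^{-1}(\kappa^2N)^{-2/k}$. Hence $\alpha_*$ is of exact order $N^{-2/k}$ for fixed $k$, $\mu$ and $L$.
\end{cor}

Finally we state the convergence estimate. Let $x_*$ be the minimizer of $f$ and $D=\max_j|\nabla f_j(x_*)|$. Let $\bx(t)$, $\bx_*$ and $\bb$ have rows $x_i(t)$, $x_*$ and $\nabla f_{\sigma(i)}(x_*)$, respectively. We set
\begin{gather*}
R_0=\max\Big\{\|\bx(0)-\bx_*\|,\frac{2\sqrt mD}{\mu}\Big\},\qquad
\alpha_1=\frac{\mu\lambda_1}{64L^2},\\
Y(t)=\alpha(t)\big\|(L\alpha(t)I+\Delta)^{-1}\bb\big\|,\qquad
\rho(t)=2^{-m}R_0\min\Big\{1,\frac{\alpha(t)}{\alpha_1}\Big\}.
\end{gather*}

\begin{thm}\label{thm-rate}
Suppose that \eqref{cond} holds and that $\bx(0)$ does not depend on $\sigma$. Assume that $\alpha(0)\le\alpha_0$ and
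\begin{equation}\label{slow}
0\le\alpha(t)-\alpha(t+1)\le\frac\mu4\alpha(t)^2\qquad\text{for all }t\ge0 .
\end{equation}
Then, with probability at least $1-m^{-6}$, for all $t\ge0$ we have
\begin{equation}\label{rate}
\|\bx(t)-\bx_*\|\le e^{-\frac\mu2\sum_{s=0}^{t-1}\alpha(s)}\|\bx(0)-\bx_*\|+10\kappa Y(t)+\rho(t).
\end{equation}
In the quadratic case the term $\rho(t)$ may be omitted. If all nonzero weights are at least $\omega$, then
\begin{equation}\label{EY}
\frac1m\E\,Y(t)^2\le\frac{2D^2}{L^2}\sqrt{\frac{L\alpha(t)}{\omega}} .
\end{equation}
\end{thm}

\begin{rem}
The condition \eqref{slow} holds for constant stepsizes, and for $\alpha(t)=a/(t+w)^p$ with $0<p\le1$ and $\mu aw^{1-p}\ge4p$. Since $Y(t)\le\sqrt mD\alpha(t)/\lambda_1$, the estimate \eqref{rate} gives the rate $O(t^{-p})$ of \cite{CK} in the enlarged range. By \eqref{EY}, it also gives an error per agent of order $\frac D\mu(L\alpha(t)/\omega)^{1/4}$, apart from the first term and the exponentially small last term. This quantity involves neither $m$ nor the gap.
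\end{rem}

\section{One-step Estimates}\label{sec3}
Let $h_j(z)=\nabla f_j(x_*+z)-\nabla f_j(x_*)$, and let $\bh(\bz)$ have rows $h_{\sigma(i)}(z_i)$. In terms of $\be(t)=\bx(t)-\bx_*$, the algorithm \eqref{dgd} becomes
\begin{equation}\label{compact}
\be(t+1)=\Phi_{\alpha(t)}(\be(t))-\alpha(t)\bb,\qquad\text{where }\Phi_\alpha(\bz)=W\bz-\alpha\bh(\bz).
\end{equation}
We define
$$
\psi_j(z)=\langle h_j(z),z\rangle,\qquad\bar\psi=\frac1m\sum_{j=1}^m\psi_j,\qquad
\Xi(\bz)=\sum_{i=1}^m(\bar\psi-\psi_{\sigma(i)})(z_i).
$$
Assumptions \ref{a1} and \ref{a2} give
\begin{equation}\label{psi}
\bar\psi(z)\ge\mu|z|^2,\qquad|\psi_j(z)-\psi_j(z')|\le L(|z|+|z'|)|z-z'| .
\end{equation}
By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{Xi}
|\Xi(\bz)-\Xi(\bz')|\le2L(\|\bz\|+\|\bz'\|)\|\bz-\bz'\| .
\end{equation}
The first lemma reduces the contraction of $\Phi_\alpha$ to a bound on $\Xi$. Its second part recovers the range of \cite{CK} up to a constant.

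\begin{lem}\label{lem-step}
For every placement and $0<\alpha\le\mu/(6L^2)$, we have
\begin{equation}\label{step}
\|\Phi_\alpha(\bz)\|^2\le\Big(1-\frac32\mu\alpha\Big)\|\bz\|^2-\frac12Q(\bz)+2\alpha\,\Xi(\bz).
\end{equation}
If $\alpha\le\alpha_1$, then $\|\Phi_\alpha(\bz)\|\le(1-\mu\alpha/2)\|\bz\|$.
\end{lem}
\begin{proof}
Expanding the square gives
$$
\|\Phi_\alpha(\bz)\|^2=\|\bz\|^2-2Q(\bz)-2\alpha\langle\bz,\bh(\bz)\rangle+\|\Delta\bz+\alpha\bh(\bz)\|^2 .
$$
Since $\Delta^2\preceq\Delta$, the last term is at most $\frac32Q(\bz)+3\alpha^2L^2\|\bz\|^2$. Also $\langle\bz,\bh(\bz)\rangle\ge\mu\|\bz\|^2-\Xi(\bz)$ by \eqref{psi}. This proves \eqref{step}.

Let every row of $\bar\bz$ be the average of the rows of $\bz$. Then $\Xi(\bar\bz)=0$, so \eqref{Xi} yields
$$
\Xi(\bz)\le4L\|\bz\|\sqrt{Q(\bz)/\lambda_1}\le\frac\mu4\|\bz\|^2+\frac{Q(\bz)}{4\alpha_1}.
$$
For $\alpha\le\alpha_1$, inserting this into \eqref{step} gives $\|\Phi_\alpha(\bz)\|^2\le(1-\mu\alpha)\|\bz\|^2$.
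\end{proof}

To bound $\Xi$ for a random placement we need two lemmas, which are proved in Appendix \ref{app}. Below, $g_i\in\R$ and $\gamma_i\in\R^d$ are independent standard Gaussians, independent of everything else.

\begin{lem}\label{lem-comp}
Let $\Gamma_1,\dots,\Gamma_m:\R^d\to\R$ be continuous with $\sum_j\Gamma_j=0$. Let $u_i:\mathcal K\to\R^d$ and $c:\mathcal K\to\R$ be deterministic continuous functions on a compact set $\mathcal K\subset\R^{m\times d}$. There are random functions $F_1,\dots,F_m$, each of the form $\Gamma_j-\Gamma_{j'}$, such that
\begin{equation}\label{comp}
\E\sup_{\mathcal K}\Big[\sum_i\Gamma_{\sigma(i)}(u_i)-c\Big]\le\E\sup_{\mathcal K}\Big[2\sum_ig_iF_i(u_i)-c\Big].
\end{equation}
If all the differences $\Gamma_j-\Gamma_{j'}$ are $4L$-Lipschitz, the right hand side is at most $\E\sup_{\mathcal K}\big[8L\sum_i\langle\gamma_i,u_i\rangle-c\big]$.
\end{lem}

\begin{lem}\label{lem-mat}
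Let $A_1,\dots,A_m$ be symmetric $n\times n$ matrices with $\sum_iA_i^2\preceq\nu I$. Let $G_1,\dots,G_q$ be independent copies of $\sum_ig_iA_i$, and let $S=\sum_{k=1}^qG_k^2$. Then
$$
\PP(\|S\|>s)\le n\,2^{q/2}e^{-s/(4\nu)}\qquad\text{for all }s>0 .
$$
\end{lem}

The next proposition is the main step of the paper.

\begin{prop}\label{prop-key}
Suppose that \eqref{cond} holds. For $R>0$, let $\mathcal A_R$ be the event that
\begin{equation}\label{event}
\|\Phi_\alpha(\bz)\|\le\Big(1-\frac{\mu\alpha}2\Big)\max\Big\{\|\bz\|,\frac R2\Big\}
\quad\text{for all }\|\bz\|\le R,\ 0<\alpha\le\alpha_0 .
\end{equation}
Then $\PP(\mathcal A_R)\ge1-m^{-8}$.
\end{prop}
\begin{proof}
Put $\ep=\mu\alpha_0$, so that $\ep T(\ep)\le1/(C_0\kappa^2)$. The first condition in \eqref{cond} forces $m>10^6$, and hence $N\ge2$. Every term in the minimum \eqref{T} is then at least $1/(1+\ep)$. It follows that $\ep\le2/(C_0\kappa^2)$, so $\alpha_0\le\mu/(6L^2)$.

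It suffices to prove that, with probability at least $1-m^{-8}$,
\begin{equation}\label{goal}
\Xi(\bz)\le\frac{\|\bz\|_\ep^2}{8\alpha_0}+\frac{\mu R^2}{32}\qquad\text{for all }\|\bz\|\le R .
\end{equation}
Indeed, \eqref{step} and \eqref{goal} give
$$
\|\Phi_\alpha(\bz)\|^2\le\Big(1-\frac54\mu\alpha\Big)\|\bz\|^2+\frac{\mu\alpha}4\Big(\frac R2\Big)^2
\le(1-\mu\alpha)\max\Big\{\|\bz\|,\frac R2\Big\}^2 .
$$

Let $\lambda$ attain the minimum in \eqref{T}. Let $P$ be the orthogonal projection onto the span of the $v_l$ with $\lambda_l<\lambda$, including $v_0$. We have $\|\bz\|\le\ep^{-1/2}\|\bz\|_\ep$ and $\|\bz-P\bz\|\le(\ep+\lambda)^{-1/2}\|\bz\|_\ep$. Since $\ep/(\ep+\lambda)\le1/(C_0\kappa^2)$, we also have
\begin{equation}\label{high}
\frac{8L}{\sqrt{\ep(\ep+\lambda)}}\le\frac{8}{\alpha_0\sqrt{C_0}}\le\frac1{16\alpha_0}.
\end{equation}
Let $\theta_i$ be the $i$-th column of the symmetric matrix $P(\ep I+\Delta)^{-1/2}$. Then
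$$
\sum_i\theta_i\theta_i^T\preceq\frac1\ep I,\qquad
\|\theta_i\|^2=\frac1{m\ep}+\sum_{0<\lambda_l<\lambda}\frac{v_l(i)^2}{\ep+\lambda_l}\le\frac{2}{C_0\kappa^2N\ep},
$$
where both parts of \eqref{cond} are used. Therefore
\begin{equation}\label{var}
\sum_i(\theta_i\theta_i^T)^2\preceq\nu I,\qquad\nu:=\frac{2}{C_0NL^2\alpha_0^2}.
\end{equation}

\medskip\noindent\emph{Step 1: a bilinear parametrization.} We first consider the general case. The identity
$$
\big\langle|z|z-|z'|z',\,z-z'\big\rangle=\frac{|z|+|z'|}2\Big(|z-z'|^2+(|z|-|z'|)^2\Big)
$$
shows that $(|z|+|z'|)|z-z'|\le2\big||z|z-|z'|z'\big|$. The map $z\mapsto|z|z$ is a bijection of $\R^d$, so we may define $\Gamma_j$ by
$$
\Gamma_j(|z|z)=\bar\psi(z)-\psi_j(z).
$$
By \eqref{psi}, the functions $\Gamma_j$ and $\Gamma_j-\Gamma_{j'}$ are $4L$-Lipschitz. Clearly $\sum_j\Gamma_j=0$.

Let $r\in\R^m$ have entries $r_i=|z_i|$. Then $\|r\|=\|\bz\|$, and $Q(r)\le Q(\bz)$ by the triangle inequality. Thus $\|r\|_\ep\le\|\bz\|_\ep$. With $u_i=(Pr)_i(P\bz)_i\in\R^d$, we obtain
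$$
\sum_i|r_iz_i-u_i|\le\|r-Pr\|\,\|\bz\|+\|Pr\|\,\|\bz-P\bz\|\le\frac{2\|\bz\|_\ep^2}{\sqrt{\ep(\ep+\lambda)}} .
$$
Together with \eqref{high}, this gives
\begin{equation}\label{low}
\Xi(\bz)\le\sum_i\Gamma_{\sigma(i)}(u_i)+\frac{\|\bz\|_\ep^2}{16\alpha_0}.
\end{equation}
Hence \eqref{goal} holds whenever $X\le\mu R^2/32$, where
$$
X=\sup_{\|\bz\|\le R}\Big[\sum_i\Gamma_{\sigma(i)}(u_i)-\frac{\|\bz\|_\ep^2}{16\alpha_0}\Big].
$$
Taking $\bz=0$ shows that $X\ge0$.

\medskip\noindent\emph{Step 2: Gaussian comparison.} By Lemma \ref{lem-comp}, we have $\E X\le\E X'$, where
$$
X'=\sup_{\|\bz\|\le R}\Big[Z(\bz)-\frac{\|\bz\|_\ep^2}{16\alpha_0}\Big],\qquad Z(\bz)=8L\sum_i\langle\gamma_i,u_i\rangle .
$$
Put $\hat r=(\ep I+\Delta)^{1/2}r$ and $\hat\bz=(\ep I+\Delta)^{1/2}\bz$, and let $\hat z^1,\dots,\hat z^d$ be the columns of $\hat\bz$. The $k$-th coordinate of $u_i$ is $\hat r^T\theta_i\theta_i^T\hat z^k$. So
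$$
Z(\bz)=8L\sum_{k=1}^d\hat r^TG_k\hat z^k,\qquad G_k=\sum_i\gamma_{ik}\theta_i\theta_i^T .
$$
Let $S=\sum_kG_k^2$. Applying the Cauchy--Schwarz inequality to the two expressions for $Z$, we get
\begin{equation}\label{two}
Z(\bz)\le8L\|S\|^{1/2}\|\bz\|_\ep^2\qquad\text{and}\qquad Z(\bz)\le8L\zeta\|\bz\|^2,
\end{equation}
where $\zeta=\max_i|\gamma_i|$ satisfies $\E\zeta^2\le md$.

By the first bound, $X'=0$ unless $\|S\|>(128L\alpha_0)^{-2}$. We apply Lemma \ref{lem-mat} with $n=m$, $q=d$ and \eqref{var}. Since $n2^{q/2}\le2e^N$, it yields
$$
\PP(X'>0)\le2e^Ne^{-C_0N/2^{17}}=2e^{-31N}.
$$
By the second bound, $X'\le8L\zeta R^2$, and so $\E X'\le8LR^2\sqrt{md\,\PP(X'>0)}$. Note that $\kappa\sqrt{md}\le m\sqrt d\le e^N$. Markov's inequality now gives
$$
\PP\Big(X>\frac{\mu R^2}{32}\Big)\le256\sqrt2\,e^{N-31N/2}\le e^{-8N}\le m^{-8}.
$$

\medskip\noindent\emph{Step 3: the quadratic case.} Here we take $\Gamma_j=\bar\psi-\psi_j$ and $u_i=(P\bz)_i$. Then \eqref{low} follows from \eqref{Xi} and \eqref{high}. In \eqref{comp} we have $F_i(u)=2L\langle u,B_iu\rangle$, with $B_i$ symmetric and $\|B_i\|\le1$. Viewing $\hat\bz$ as a vector in $\R^m\otimes\R^d$, the Gaussian process is
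$$
Z(\bz)=4L\langle\hat\bz,G_1\hat\bz\rangle,\qquad G_1=\sum_ig_i\,\theta_i\theta_i^T\otimes B_i .
$$
Thus \eqref{two} holds with $S=G_1^2$ and $\zeta=\max_i|g_i|$. Conditionally on the $B_i$, Lemma \ref{lem-mat} applies with $n=md$, $q=1$ and the same $\nu$. Again $n2^{q/2}\le2e^N$ and $m\sqrt d\le e^N$, so the rest of Step 2 is unchanged.
\end{proof}

\section{Uniform boundedness and the explicit ranges}\label{sec4}
Nonquadratic costs can behave in unrelated ways at different distances from $x_*$, so the events $\mathcal A_R$ need not hold for all $R$ at once. For boundedness it is enough that they hold for arbitrarily large $R$.

\begin{proof}[Proof of Theorem \ref{thm-bound}]
Suppose that $\mathcal A_R$ holds for some $R\ge R_0$. If $\|\be(t)\|\le R$, then \eqref{compact} and \eqref{event} give
\begin{equation}\label{inv}
\|\be(t+1)\|\le\Big(1-\frac{\mu\alpha(t)}2\Big)R+\alpha(t)\sqrt mD\le R .
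\end{equation}
By induction, $\|\be(t)\|\le R$ for all $t$. By Proposition \ref{prop-key},
$$
\PP\big(\mathcal A_{2^j}\text{ holds for infinitely many }j\in\mathbb N\big)=\lim_{J\to\infty}\PP\Big(\bigcup_{j\ge J}\mathcal A_{2^j}\Big)\ge1-m^{-8}.
$$
On this event a suitable $R$ exists for every initial state.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-range}]
We have to check that $\ep T(\ep)\le1/(C_0\kappa^2)$ for $\ep=\mu\alpha_0$.

(1) Let $u\in\R^m$ have mean zero, with $u_i>0$. Take a simple path from $i$ to an agent at which $u\le0$. Summing the increments of $u|u|$ over the edges $\{j,j'\}$ of this path, we get for any $\ep>0$
$$
u_i^2\le\sum(|u_j|+|u_{j'}|)|u_j-u_{j'}|\le2\|u\|\sqrt{Q(u)/\omega}\le\frac{\|u\|_\ep^2}{\sqrt{\omega\ep}} .
$$
The choice $u=\sum_{l\ge1}v_l(i)v_l/(\ep+\lambda_l)$ satisfies $u_i=\|u\|_\ep^2$, and so
\begin{equation}\label{green}
\sum_{l\ge1}\frac{v_l(i)^2}{\ep+\lambda_l}\le\frac1{\sqrt{\omega\ep}} .
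\end{equation}
Taking $\lambda=\infty$ in \eqref{T} gives $\ep T(\ep)\le N\sqrt{\ep/\omega}$, which equals $1/(C_0\kappa^2)$ for $\ep=\mu\alpha_0$.

(2) The sum in \eqref{T} is a diagonal entry of a function of $W$. By transitivity it does not depend on $i$, so $v_l(i)^2$ may be replaced by $1/m$. Taking $\lambda=\lambda_K$, for any $1\le K\le m-1$, gives
\begin{equation}\label{trans}
T(\ep)\le\frac1{\ep+\lambda_K}+\frac Nm\sum_{l=1}^{K-1}\frac1{\ep+\lambda_l}.
\end{equation}
For the stated $K$ and $\alpha_0$, we get $\ep T(\ep)\le\ep/\lambda_K+N(K-1)/m\le1/(C_0\kappa^2)$.

(3) The eigenvalues of $\Delta$ are
$$
\frac1k\sum_{s=1}^k\sin^2\Big(\frac{\pi\xi_s}{m^{1/k}}\Big)\ge\frac{4|\xi|^2}{k\,m^{2/k}},\qquad
\xi\in\mathbb Z^k\cap\Big(-\frac{m^{1/k}}2,\frac{m^{1/k}}2\Big]^k .
$$
Counting lattice points gives $\lambda_l\ge c_k'(l/m)^{2/k}$. We use \eqref{trans} with $K=\lceil m/N\rceil$ and compare the sum with an integral. This yields
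$$
T(\ep)\le C_2N\log\Big(2+\frac1{N\ep}\Big)\quad(k=2),\qquad T(\ep)\le C_kN^{2/k}\quad(k\ge3).
$$
The claim follows when $c_k$ is small enough.
\end{proof}

\subsection{Sharpness of the range of Theorem \ref{thm-bound}}
We construct costs that reduce to convex and concave parabolas, as in the example of \cite{CK}, along each of many lines through the origin. Divergence then requires only one line and one small region of the network in which the concave parabolas have a slight majority.

\begin{lem}\label{lem-lines}
Let $M=\lceil e^{d/8}/2\rceil$ in the general case and $M=d$ in the quadratic case. There are unit vectors $e_1,\dots,e_M\in\R^d$ and functions $\Theta_1,\dots,\Theta_M$, quadratic in the quadratic case, with the following property. For every $s\in\R^M$, the gradient of $\sum_\ell s_\ell\Theta_\ell$ is $19\max_\ell|s_\ell|$-Lipschitz, and it equals $s_\ell x$ at every $x\in\R e_\ell$.
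\end{lem}
\begin{proof}
In the quadratic case, take the standard basis and $\Theta_\ell(x)=\frac12\langle x,e_\ell\rangle^2$.

In the general case, take a maximal family of unit vectors with $|\langle e_\ell,e_{\ell'}\rangle|\le1/2$ for $\ell\ne\ell'$. The sets $\{x:|\langle x,e_\ell\rangle|>1/2\}$ cover the unit sphere, and each has normalized measure at most $2e^{-d/8}$ \cite[Lemma 2.2]{Ba}. So the family has at least $M$ members, and we keep $M$ of them. Define
$$
\Theta_\ell=\tfrac12(\chi_\ell)_+^2,\qquad\chi_\ell(x)=10|\langle x,e_\ell\rangle|-9|x| .
$$
The double cones $\{\chi_\ell>0\}$ are disjoint, because their half-angle $\arccos(0.9)$ is less than $\pi/6$. The gradient $\nabla\Theta_\ell$ is continuous, vanishes outside the $\ell$-th cone, and equals $x$ on $\R e_\ell$. Inside the cone we have
$$
|\nabla\chi_\ell|^2=181-180\frac{|\langle x,e_\ell\rangle|}{|x|}\le19,\qquad-9I\preceq\chi_\ell\nabla^2\chi_\ell\preceq0 .
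$$
Hence $\|\nabla^2\Theta_\ell\|\le19$ there, and integration along segments gives the Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sharp}]
Let $s_{j\ell}$, for $1\le j\le m$ and $1\le\ell\le M$, be independent uniform signs, independent of $\sigma$. They will be fixed at the end. Set
\begin{equation}\label{example}
f_j(x)=\mu|x|^2+\frac L{40}\sum_{\ell=1}^Ms_{j\ell}\Theta_\ell(x).
\end{equation}
By Lemma \ref{lem-lines}, Assumption \ref{a1} holds. Assumption \ref{a2} holds provided that $|\frac1m\sum_js_{j\ell}|\le2/\kappa$ for all $\ell$, and in that case we call the signs \emph{balanced}. By Hoeffding's inequality and $M\le e^N$, the signs are balanced with probability at least $1-2e^{N-2m/\kappa^2}\ge1/2$.

\medskip\noindent\emph{A criterion for divergence.} States of the form $x_i=u_ie_\ell$ are preserved by \eqref{dgd}. At each step, $u\in\R^m$ is multiplied by the symmetric matrix
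$$
W_\ell=W-\alpha\,\mathrm{diag}\Big(2\mu+\frac L{40}s_{\sigma(i)\ell}\Big)_{i=1}^m .
$$
Let $\delta=120/\kappa\le1/2$. Suppose that a unit vector $\phi$ satisfies $Q(\phi)=\Lambda(n)$ and
\begin{equation}\label{bad}
-\sum_is_{\sigma(i)\ell}\,\phi_i^2\ge\delta .
\end{equation}
Then $\phi^TW_\ell\phi\ge1-\Lambda(n)+\alpha\mu>1$ for every $\alpha>\Lambda(n)/\mu$. So $W_\ell$ has an eigenvalue larger than one, and \eqref{dgd} has an unbounded trajectory.

\medskip\noindent\emph{The probability of \eqref{bad}.} The signs $s_{\sigma(i)\ell}$ are again independent and uniform. Fix $\ell$, a minimizer $\phi$ for $\Lambda(n)$, and a set $U$ of exactly $n$ agents containing its support. Let $n'=\lceil n(1+2\delta)/2\rceil\le n$. By the entropy bound for binomial coefficients, the probability that exactly $n'$ of the signs in $U$ are negative is
$$
2^{-n}\binom n{n'}\ge\frac1{n+1}e^{-n(2n'/n-1)^2}\ge\frac1{2n}e^{-8-8n\delta^2}.
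$$
Given this event, the left hand side of \eqref{bad} has mean $2n'/n-1\ge2\delta$, and it is at most $1$. It is therefore at least $\delta$ with conditional probability at least $\delta$. Since $8n\delta^2\le N/8$, the event \eqref{bad} has probability at least
$$
p_0=\frac{60}{\kappa n}e^{-8-N/8}.
$$

\medskip\noindent\emph{Independent trials.} Take a maximal family of disjoint images of $U$ under symmetries of $W$. The image of $U$ under a uniformly random symmetry meets a given member of the family with probability at most $n^2/m$. By maximality it always meets some member, so the family has at least $m/n^2$ members. Each member carries a copy of $\phi$, and the events \eqref{bad} for the different copies and the different $\ell$ are independent.

In both cases $Mm^{1/8}\ge e^{N/8}/2$. Moreover, \eqref{large} gives $\kappa n^3\le10^{-18}(\kappa^2N)^{7/2}\le10^{-18}m^{0.35}$. Therefore
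$$
p_0M\frac m{n^2}\ge\frac{30e^{-8}}{\kappa n^3}m^{7/8}\ge2\sqrt m .
$$
So the probability that all these events fail is at most $e^{-2\sqrt m}$. Given that the signs are balanced, it is at most $2e^{-2\sqrt m}\le e^{-\sqrt m}$. Hence some fixed balanced choice of signs has failure probability at most $e^{-\sqrt m}$ with respect to $\sigma$ alone. This proves the first assertion.

\medskip\noindent\emph{Proof of \eqref{profile}.} We truncate the heat kernel, following \cite{GMT}. Let $K=\lceil11m/n\rceil\le m-1$, and let $u$ be a column of $e^{-\Delta/(2\lambda_K)}$. Its entries are nonnegative and sum to one. By transitivity,
$$
\tau:=\|u\|^2=\frac1m\sum_le^{-\lambda_l/\lambda_K}\ge\frac K{em}\ge\frac4n,\qquad
Q(u)=\frac1m\sum_l\lambda_le^{-\lambda_l/\lambda_K}.
$$
Jensen's inequality for the weights $e^{-\lambda_l/\lambda_K}/(m\tau)$ gives $\exp\big(Q(u)/(\tau\lambda_K)\big)\le1/\tau$. Hence $Q(u)\le\tau\lambda_K\log n$. The vector $u'=(u-\tau/4)_+$ has at most $4/\tau\le n$ nonzero entries. It satisfies $Q(u')\le Q(u)$ and $\|u'\|^2\ge\sum_i(u_i^2-\tau u_i/2)=\tau/2$. This proves \eqref{profile}.
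\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-ring}]
The condition \eqref{large} implies $m\ge C_0\kappa^2N$. The lower bounds then follow from Theorem \ref{thm-bound} and Corollary \ref{cor-range}, with $\omega=1/4$ for the ring.

For the upper bounds, let $s=\lfloor n^{1/k}\rfloor$. We test $\Lambda(n)$ with the function $\prod_{l=1}^k\sin(\pi i_l/(s+1))$ on the cube $\{1,\dots,s\}^k$, extended by zero. This gives
$$
\Lambda(n)\le\sin^2\frac{\pi}{2(s+1)}\le\frac{\pi^2}4(n+1)^{-2/k}\le C(\kappa^2N)^{-2/k},
$$
and Theorem \ref{thm-sharp} applies.
\end{proof}

\begin{rem}
In very high dimension no placement helps. Take a ring with $m\ge4$ even, and let $\kappa\ge240$ and $d\ge6(m+1)$. Then $M\ge2^m$, so the columns of $(s_{j\ell})$ in \eqref{example} can run through all sign vectors with sum zero. For every $\sigma$, some line $\R e_\ell$ then has only concave parabolas on an arc of $m/2$ agents. Testing $W_\ell$ with a sine function on this arc shows divergence for $\alpha\ge600/(Lm^2)$.
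\end{rem}

\section{Convergence Analysis}\label{sec5}
In this section we subtract from $\be(t)$ a linear approximation of the bias, and apply Proposition \ref{prop-key} to the remainder.

\begin{proof}[Proof of Theorem \ref{thm-rate}]
We may assume that $R_0>0$. With probability at least $1-(m+1)m^{-8}\ge1-m^{-6}$, the event $\mathcal A_R$ holds for every $R=2^{1-j}R_0$ with $0\le j\le m$. We work on this event.

By \eqref{inv}, we have $\|\be(t)\|\le R_0$ for all $t$. Moreover,
\begin{equation}\label{floor}
\|\Phi_{\alpha(t)}(\bz)\|\le\Big(1-\frac{\mu\alpha(t)}2\Big)\max\{\|\bz\|,\rho(t)\}\qquad\text{for }\|\bz\|\le2R_0 .
\end{equation}
If $\alpha(t)\le\alpha_1$, this follows from Lemma \ref{lem-step}. Otherwise it follows from \eqref{event}, applied with the smallest of the above radii that is at least $\|\bz\|$. In the quadratic case $\Phi_\alpha$ is linear, so \eqref{floor} holds with $\rho(t)$ replaced by zero.

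We set
$$
\by(t)=-\alpha(t)(L\alpha(t)I+\Delta)^{-1}\bb,\qquad\bz(t)=\be(t)-\by(t).
$$
Then $\|\by(t)\|=Y(t)\le\|\bb\|/L\le R_0$, so that $\|\bz(t)\|\le2R_0$. Write $\alpha=\alpha(t)$. When $t$ increases by one, both $\rho(t)$ and each spectral component of $\by(t)$ are multiplied by a factor between $\alpha(t+1)/\alpha$ and $1$. Hence \eqref{slow} gives
\begin{equation}\label{vary}
\|\by(t)-\by(t+1)\|\le\frac{\mu\alpha}4Y(t),\qquad\rho(t+1)\ge\Big(1-\frac{\mu\alpha}4\Big)\rho(t).
\end{equation}
Since $W\by(t)=(1+L\alpha)\by(t)+\alpha\bb$, the recursion \eqref{compact} becomes
\begin{align*}
\bz(t+1)={}&\Phi_\alpha(\bz(t))+L\alpha\,\by(t)-\alpha\big[\bh(\bz(t)+\by(t))-\bh(\bz(t))\big]\\
&+\by(t)-\by(t+1).
\end{align*}
The terms after the first have total norm at most $\frac94L\alpha Y(t)$. By \eqref{floor} and \eqref{vary}, the quantity $E(t)=(\|\bz(t)\|-\rho(t))_+$ satisfies
$$
E(t+1)\le\Big(1-\frac{\mu\alpha}2\Big)E(t)+\frac94L\alpha Y(t).
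$$
Using $Y(t+1)\ge(1-\mu\alpha/4)Y(t)$, we deduce
$$
E(t+1)-9\kappa Y(t+1)\le\Big(1-\frac{\mu\alpha}2\Big)\big(E(t)-9\kappa Y(t)\big).
$$
We iterate this inequality, starting from $E(0)-9\kappa Y(0)\le\|\be(0)\|$. Since $\|\be(t)\|\le E(t)+\rho(t)+Y(t)$, the estimate \eqref{rate} follows.

It remains to prove \eqref{EY}. The rows of $\bb$ are exchangeable and sum to zero, so $\E\,\bb\bb^T=\frac{\|\bb\|^2}{m-1}(I-v_0v_0^T)$. Therefore
$$
\E\,Y(t)^2=\frac{\|\bb\|^2}{m-1}\sum_{l\ge1}\frac{\alpha^2}{(L\alpha+\lambda_l)^2}
\le\frac{2D^2\alpha}{L}\sum_{l\ge1}\frac1{L\alpha+\lambda_l}.
$$
Summing \eqref{green} over $i$, with $\ep=L\alpha$, bounds the last sum by $m/\sqrt{\omega L\alpha}$. This gives \eqref{EY}.
\end{proof}

\section{Conclusion}
On a large network, the spectral gap restricts the stepsize of DGD with nonconvex local costs only for rare placements or in high dimension. For a typical placement the range is governed by $d+\log m$, and by $\log(md)$ for quadratic costs. We determined the critical stepsize up to absolute constants on large rings, and its dependence on $m$ and $d$ on tori of every dimension. On tori of dimension $k\ge2$, our upper and lower bounds differ in their dependence on $L/\mu$, and we leave the exact dependence open.

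\appendix
\section{Proofs of Lemmas \ref{lem-comp} and \ref{lem-mat}}\label{app}
We use the Sudakov--Fernique inequality in the following form \cite[Theorem 2.2.3]{AT}. Let $X$ and $X'$ be Gaussian processes with continuous paths on a compact set. If they have the same mean function and $\E(X_s-X_{s'})^2\le\E(X'_s-X'_{s'})^2$ for all $s,s'$, then $\E\sup X\le\E\sup X'$.

\begin{proof}[Proof of Lemma \ref{lem-comp}]
Independently of $\sigma$, split the agents uniformly at random into pairs, leaving one agent single if $m$ is odd. Let $i'$ be the partner of $i$, with $i'=i$ for the single agent, and set $F_i=\Gamma_{\sigma(i)}-\Gamma_{\sigma(i')}$.

The partner $i'$ is uniform among the other agents if $m$ is even, and among all agents if $m$ is odd. Since $\sum_j\Gamma_j=0$, we have $\Gamma_{\sigma(i)}=a\,\E[F_i\mid\sigma]$, where $a=(m-1)/m$ or $a=1$, respectively. By Jensen's inequality, the left hand side of \eqref{comp} is at most
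$$
\E\sup_{\mathcal K}\Big[a\sum_{\text{pairs }I}\ \sum_{i\in I}F_i(u_i)-c\Big].
$$
Exchanging the two values of $\sigma$ on a pair $I$ preserves the law of $\sigma$. It changes the sign of the term for $I$ and leaves the other terms unchanged. We may therefore multiply these terms by independent uniform signs. By Jensen's inequality again, the expectation does not decrease when the signs are replaced by $\sqrt{\pi/2}\,g_I$, with independent standard Gaussians $g_I$.

Now condition on $\sigma$ and the pairs. For two points of $\mathcal K$, let $\delta_i$ be the difference between the two values of $F_i(u_i)$. The corresponding increment of the Gaussian process has variance
$$
\frac{\pi a^2}2\sum_I\Big(\sum_{i\in I}\delta_i\Big)^2\le4\sum_i\delta_i^2 .
$$
So the Sudakov--Fernique inequality gives \eqref{comp}. In the Lipschitz case, $4\delta_i^2$ is at most $64L^2$ times the squared norm of the increment of $u_i$. A second application of the same inequality gives the last assertion.
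\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-mat}]
We follow the moment method of Buchholz \cite{Bu}. For a pairing $\mathcal P$ of $\{1,\dots,2p\}$, let $A_{\mathcal P}$ be the sum of the products $A_{i_1}\cdots A_{i_{2p}}$ over all index sequences that are constant on each pair. We claim that $\|A_{\mathcal P}\|\le\nu^p$.

Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. On the spaces $\R^n\otimes(\R^m)^{\otimes j}$, $j\ge0$, consider the map
$$
V(x\otimes y)=\sum_iA_ix\otimes e_i\otimes y,\qquad\text{with adjoint}\quad V^T(x\otimes e_i\otimes y)=A_ix\otimes y .
$$
Since $V^TV=\sum_iA_i^2\otimes I$, both have norm at most $\sqrt\nu$. Read the positions $2p,\dots,1$ in this order. When a pair is met for the first time, apply $V$. When it is met for the second time, move the factor $\R^m$ created for it to the first place and apply $V^T$. The composition of these maps is $A_{\mathcal P}$. Permutations of the factors are isometries, so the claim follows.

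By Wick's formula,
$$
\E\,\mathrm{tr}\,S^p=\sum_{k_1,\dots,k_p}\E\,\mathrm{tr}\big(G_{k_1}^2\cdots G_{k_p}^2\big)
=\sum_{k_1,\dots,k_p}\sum_{\mathcal P}\mathrm{tr}A_{\mathcal P},
$$
where $\mathcal P$ runs over the pairings that join only equal entries of $(k_1,k_1,\dots,k_p,k_p)$. By the same formula for scalars, the number of terms is $\E(\chi_q^2)^p$, where $\chi_q^2$ is a chi-square variable with $q$ degrees of freedom. Hence $\E\,\mathrm{tr}\,S^p\le n\nu^p\,\E(\chi_q^2)^p$. Summing the exponential series gives
$$
\E\,e^{\|S\|/(4\nu)}\le\E\,\mathrm{tr}\,e^{S/(4\nu)}\le n\,\E\,e^{\chi_q^2/4}=n\,2^{q/2}.
$$
Markov's inequality completes the proof.
\end{proof}

\end{document}
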